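\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\rm box}}

\title{A Short Proof of the Box-Norm Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of McDonald, Pontil and Stamos for the box-norm. The formula depends on a block of indices which is specified by four inequalities. We observe that two of them hold for an explicit block with one element, and that they continue to hold when the block is enlarged to repair a failure of the other two. This proves that the block exists and at the same time computes it. A comparison of signs then gives optimality and uniqueness. The argument uses only arithmetic and inequalities. It also yields the proximity operator of the squared norm and the $\mathcal{O}(d\log d)$ running times, and it identifies exactly the vectors for which the original statement needs a small correction.
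\end{abstract}

\section{Introduction}

We revisit the computation of the box-norm, a regularizer for sparse estimation and multitask learning. Given parameters $0<a\le b$ and $c\in[da,db]$, it is defined for $w\in\R^d$ by
\begin{equation}\label{eq:def}
\|w\|_\bx^2=\inf_{\theta\in\Theta}\sum_{i=1}^d\frac{w_i^2}{\theta_i},
\qquad
\Theta=\Big\{\theta\in[a,b]^d:\ \sum_{i=1}^d\theta_i\le c\Big\}.
\end{equation}
The $k$-support norm of \citet{AFS} is a limiting case, and the cluster norm of \citet{JBV} is its analogue for matrices. The main theorem of \citet[Theorem~11]{MPS} solves problem \eqref{eq:def} explicitly. The largest components of $w$ receive the weight $b$, the smallest receive the weight $a$, and a middle block shares what is left of $c$ in proportion to $|w_i|$. Their other two theorems (Theorems~13 and~15) build on this to compute the norm, and the proximity operator of its square, in $\mathcal{O}(d\log d)$ time. Our goal is to obtain all three results from one elementary argument.

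\subsection{Related Work}

The earlier treatments known to us follow one of two routes. The first, taken by \citet{MPS}, introduces a Lagrange multiplier. In its leanest form it has four stages:
\begin{enumerate}
\item minimize the Lagrangian in each coordinate;
\item show that $S(\alpha)=\sum_i\min(b,\max(a,\alpha|w_i|))$ takes the value $c$, and apply weak duality;
\item convert a root of $S(\alpha)=c$ into a block;
\item compute a root, by sorting the $2d$ breakpoints of $S$, searching among them and interpolating.
\end{enumerate}
The third stage needs extra care when $S$ is flat at level $c$, since a root may then define an empty block. The same problem, with unequal bounds, arises in stratified sampling, where \citet[Theorem~3.1]{WWW} solve it by the Karush--Kuhn--Tucker conditions and treat the empty block as a separate case. More elaborate root searches avoid sorting; see \citet{Brucker} for the quadratic knapsack problem and \citet{BR} for the $k$-support norm. We do not claim to improve on such running times.

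The second route goes through the dual norm. \citet[Proposition~2.1]{AFS} compute the $k$-support norm using Fenchel conjugacy and the rearrangement inequality, and then enlarge a block in one direction. This is the closest precedent for our construction. \citet{Sander} reduce a wider family of problems to isotonic optimization, which they solve by the pool adjacent violators method of \citet{Ayer}. See also \citet{LLS}, and \citet{RC} for a related search over two indices.

We borrow two classical ideas. Our way of enlarging a block is the pooling step of \citet{Ayer}, with a single pool, and our comparison of signs is the one which proves the lemma of \citet{NP}. No result from these papers is assumed. What we add is the observation that, from the right starting block, pooling preserves two of the four inequalities in the theorem and stops exactly when the other two hold.

\subsection{Contributions}

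\begin{itemize}
\item We prove the formula in two steps. One loop replaces the existence of a root, its conversion into a block and the search for it. One inequality replaces the minimization of the Lagrangian and also gives uniqueness. The proof does not use derivatives, continuity, compactness, convexity or the dual norm. Ties, zero components and flat pieces of $S$ need no special treatment in either step.
\item We prove that the block is unique, which is asserted but not argued in \citet{MPS}. We also show that it fails to exist in precisely one trivial case, where the norm equals $\|w\|_2/\sqrt b$.
\item We deduce both running times and the proximity operator. After $w$ is sorted, the loop takes at most $d-1$ steps of constant cost.
\end{itemize}

\subsection{Notation}

We fix $w\in\R^d$, write $z_i=|w_i|$ and let $n$ be the number of nonzero components of $w$. Since $\Theta$ is symmetric in the coordinates, we label them so that $z_1\ge\dots\ge z_d$, and we set $z_0=\infty$ and $z_{d+1}=0$. We write $[t]_a^b=\min(b,\max(a,t))$, and $\mathbf 1$ is the vector of ones.

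\subsection{Organization}

Section~\ref{sec:prelim} introduces the four inequalities. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

To integers $q,\ell\ge0$ with $q+\ell\le d$ we attach the \emph{block} $I=\{q+1,\dots,d-\ell\}$ and the numbers
\[
s=\sum_{i\in I}z_i,\qquad p=c-qb-\ell a,\qquad \tau=\frac sp\quad(\text{if }p\neq0).
\]

\begin{definition}
The pair $(q,\ell)$ is \emph{admissible} if $p\ne0$ and
\begin{align}
z_{q+1}&<b\tau, & z_{d-\ell}&\ge a\tau, \label{eq:in}\\
z_{q}&\ge b\tau, & z_{d-\ell+1}&<a\tau. \label{eq:out}
\end{align}
\end{definition}

These are the four inequalities of \citet[Theorem~11]{MPS}. We have regrouped them so that \eqref{eq:in} concerns the two ends of the block and \eqref{eq:out} concerns its two neighbours.

\section{Computation of the Norm and the Proximity Operator}\label{sec:main}

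We begin with the formula for the norm.

\begin{theorem}\label{thm:norm}
Let $w\in\R^d$. If
\begin{equation}\label{eq:cond}
c<nb+(d-n)a,
\end{equation}
then there is exactly one admissible pair $(q,\ell)$, and
\begin{equation}\label{eq:formula}
\|w\|_\bx^2=\frac1b\sum_{i=1}^{q}z_i^2+\frac1p\Big(\sum_{i=q+1}^{d-\ell}z_i\Big)^2+\frac1a\sum_{i=d-\ell+1}^{d}z_i^2 .
\end{equation}
Moreover, the unique minimizer in \eqref{eq:def} is
\begin{equation}\label{eq:theta}
\theta=\Big(\underbrace{b,\dots,b}_{q},\ \frac{pz_{q+1}}{s},\dots,\frac{pz_{d-\ell}}{s},\ \underbrace{a,\dots,a}_{\ell}\Big).
\end{equation}
If \eqref{eq:cond} fails, then no pair is admissible, the vector \eqref{eq:theta} with $(q,\ell)=(n,d-n)$ is a minimizer, and $\|w\|_\bx^2=\|w\|_2^2/b$.
\end{theorem}

\begin{proof}
\emph{Step 1: an admissible pair exists.} Condition \eqref{eq:cond} gives $0\le c-da<n(b-a)$, so division with remainder yields
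\[
c-da=k(b-a)+r,\qquad k\in\{0,\dots,n-1\},\quad 0\le r<b-a .
\]
Start from the block $\{k+1\}$. It has $s=z_{k+1}>0$ and $p=a+r\in[a,b)$, and since $z_{k+1}=p\tau$ it satisfies \eqref{eq:in}.

Whenever a block with $s,p>0$ satisfies \eqref{eq:in} but not \eqref{eq:out}, add to it one neighbour at which \eqref{eq:out} fails. By our conventions this neighbour is neither $0$ nor $d+1$. The new ratio $\tau'$ is a weighted average of two fractions, so it lies between them:
\begin{align*}
&\text{on adding } i=q, \text{ where } z_i<b\tau: &&\frac{z_i}{b}<\tau'=\frac{s+z_i}{p+b}<\tau;\\
&\text{on adding } i=d-\ell+1, \text{ where } z_i\ge a\tau: &&\frac{z_i}{a}\ge\tau'=\frac{s+z_i}{p+a}\ge\tau.
\end{align*}
In each line, the left inequality is \eqref{eq:in} at the new end of the block, and the right inequality shows that \eqref{eq:in} persists at the other end. The block can grow at most $d-1$ times, so we arrive at an admissible pair.

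\smallskip
\emph{Step 2: every admissible pair gives the unique minimizer.} Let $(q,\ell)$ be admissible. The second inequality in \eqref{eq:out} forces $\tau>0$, so the block is nonempty and $z_{q+1}>0$. By \eqref{eq:in} and \eqref{eq:out}, the vector \eqref{eq:theta} satisfies
\begin{equation}\label{eq:clip}
\theta_i=[z_i/\tau]_a^b\quad\text{for all }i,\qquad \sum_{i=1}^d\theta_i=c,
\end{equation}
the sum being $qb+p+\ell a$. In particular $\theta\in\Theta$. Take any other $\phi\in\Theta$. If $\phi_i<\theta_i$, then $\theta_i>a$, so $z_i\ge\tau\theta_i>\tau\phi_i$. If $\phi_i>\theta_i$, then $\theta_i<b$, so $z_i\le\tau\theta_i<\tau\phi_i$. Thus $z_i^2/(\theta_i\phi_i)$ is greater than $\tau^2$ in the first case and less than $\tau^2$ in the second, and therefore
\begin{equation}\label{eq:key}
\sum_{i=1}^d\frac{z_i^2}{\phi_i}-\sum_{i=1}^d\frac{z_i^2}{\theta_i}
=\sum_{i=1}^d(\theta_i-\phi_i)\frac{z_i^2}{\theta_i\phi_i}
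>\tau^2\sum_{i=1}^d(\theta_i-\phi_i)\ge0 .
\end{equation}
Hence $\theta$ is the unique minimizer, and its objective value is \eqref{eq:formula}. The pair is unique because $\theta$ determines it: $q+1$ is the first index with $\theta_i<b$, then $\tau=z_{q+1}/\theta_{q+1}$, and $\ell$ counts the $i\le d$ with $z_i<a\tau$.

\smallskip
\emph{The trivial case.} For an admissible pair, \eqref{eq:clip} gives $\theta_i=a$ for $i>n$, while $\theta_{q+1}<b$ and $q+1\le n$. Summing the $\theta_i$ gives \eqref{eq:cond}. So if \eqref{eq:cond} fails there is no such pair. In that case the vector with $n$ entries $b$ followed by $d-n$ entries $a$ lies in $\Theta$, and it minimizes each term of \eqref{eq:def} separately.
\end{proof}

\begin{remark}
The statement in \citet{MPS} asserts an admissible pair for every $w$. Theorem~\ref{thm:norm} shows that it holds as printed if and only if \eqref{eq:cond} holds. For example, no pair is admissible when $(a,b,c)=(1,2,3)$ and $w=(1,0)$. The exception is harmless, since \eqref{eq:formula} remains true with $(q,\ell)=(n,d-n)$ once the empty middle term is dropped.
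\end{remark}

To illustrate Step~1, take $(a,b,c)=(1,3,9)$ and $w=(9,5,4,3,1)$, so that $k=2$ and $r=0$. The successive blocks are $\{3\}$, $\{2,3\}$ and $\{2,3,4\}$, with ratios $4/1$, $9/4$ and $12/5$, and $\|w\|_\bx^2=9^2/3+12^2/5+1$. In general, the running time can be read off from the proof.

\begin{theorem}\label{thm:time}
The box-norm and a minimizer in \eqref{eq:def} can be found with one sort of the $|w_i|$ and $\mathcal{O}(d)$ further operations, hence in $\mathcal{O}(d\log d)$ time.
\end{theorem}

\begin{proof}
Each of the at most $d-1$ enlargements in Step~1 tests \eqref{eq:out} and updates $(q,\ell,s,p)$ at constant cost. Testing \eqref{eq:cond}, finding $k$ and evaluating the formulas take $\mathcal{O}(d)$ operations.
\end{proof}

\subsection{Proximity Operator}

For $\lambda>0$, the point $\prox_{\frac\lambda2\|\cdot\|^2}(w)$ is the minimizer over $x\in\R^d$ of $\frac12\|x-w\|_2^2+\frac\lambda2\|x\|^2$. Following \citet{MPS}, we reduce its computation to that of a box-norm with shifted parameters.

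\begin{theorem}\label{thm:prox}
Let $x=\prox_{\frac\lambda2\|\cdot\|_\bx^2}(w)$. For every $\alpha>0$ such that the numbers $\theta_i=[\alpha|w_i|-\lambda]_a^b$ sum to $c$, we have
\[
x_i=\frac{\theta_iw_i}{\theta_i+\lambda},\qquad i=1,\dots,d.
\]
If \eqref{eq:cond} holds, such an $\alpha$ exists. Otherwise $x=\frac{b}{b+\lambda}w$. In both cases $x$ can be found with one sort and $\mathcal{O}(d)$ further operations.
\end{theorem}

\begin{proof}
For $y\in\R^d$ and $\phi\in\Theta$, completing the square gives
\begin{equation}\label{eq:square}
\sum_{i=1}^d\Big(\frac{(y_i-w_i)^2}{\lambda}+\frac{y_i^2}{\phi_i}\Big)
=\sum_{i=1}^d\frac{w_i^2}{\phi_i+\lambda}
+\sum_{i=1}^d\Big(\frac1\lambda+\frac1{\phi_i}\Big)\Big(y_i-\frac{\phi_iw_i}{\phi_i+\lambda}\Big)^2 .
\end{equation}
The minimum of the left side over $\phi$ is $2/\lambda$ times the proximal objective at $y$. Hence $x_i=\phi_iw_i/(\phi_i+\lambda)$, where $\phi$ minimizes the first sum on the right. In the variable $\phi+\lambda\mathbf 1$, this is problem \eqref{eq:def} with parameters $(a+\lambda,\,b+\lambda,\,c+d\lambda)$. The shift leaves \eqref{eq:cond} unchanged, since it adds $d\lambda$ to both sides.

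The condition on $\alpha$ says that $\theta+\lambda\mathbf 1$ satisfies \eqref{eq:clip} for the shifted parameters, with $\tau=1/\alpha$. Inequality \eqref{eq:key} used only \eqref{eq:clip} and $\tau>0$, so $\phi=\theta$. If \eqref{eq:cond} holds, Step~1 supplies such a $\tau$ at the cost given in Theorem~\ref{thm:time}. If it fails, all terms can be minimized at once, so $\phi_i=b$ wherever $w_i\neq0$.
\end{proof}

The same algorithm applies to the $k$-support norm, $k\in\{1,\dots,d\}$, which we take in the variational form used by \citet{MPS}:
\[
\|w\|_{(k)}^2=\inf\Big\{\sum_{i=1}^d\frac{w_i^2}{\phi_i}:\ \phi\in(0,1]^d,\ \sum_{i=1}^d\phi_i\le k\Big\}.
\]

\begin{corollary}
Theorem~\ref{thm:prox} holds for $\|\cdot\|_{(k)}$, with $(a,b,c)=(0,1,k)$.
\end{corollary}

\begin{proof}
The shifted parameters $(\lambda,1+\lambda,k+d\lambda)$ are positive. So the preceding proof still describes a minimizer $\theta$ of $\sum_iw_i^2/(\phi_i+\lambda)$ over $\phi\in[0,1]^d$ with $\sum_i\phi_i\le k$. Call the minimum $m$ and put $x_i=\theta_iw_i/(\theta_i+\lambda)$. The left side of \eqref{eq:square} is always at least $m$. At $y=x$ and $\phi=(1-\varepsilon)\theta+\varepsilon\frac kd\mathbf 1$ it tends to $m$ as $\varepsilon\downarrow0$, because $x_i=0$ whenever $\theta_i=0$. Thus $x$ minimizes the proximal objective.
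\end{proof}

\section{Conclusion}\label{sec:conclusion}

We split the four inequalities in the box-norm formula into the invariant and the stopping rule of a single loop. Together with inequality \eqref{eq:key}, this gave the formula, its uniqueness and its exact range of validity, and it computed both the norm and the proximity operator. Step~2 of the proof adapts directly to bounds $a_i\le\theta_i\le b_i$ which vary with the coordinate, whereas Step~1 relies on the bounds being common. It would be interesting to find an equally short construction in that setting.

\begin{thebibliography}{99}

\bibitem[Argyriou et~al.(2012)]{AFS}
A.~Argyriou, R.~Foygel, and N.~Srebro.
Sparse prediction with the $k$-support norm.
In \emph{Advances in Neural Information Processing Systems 25}, 2012. arXiv:1204.5043.

\bibitem[Ayer et~al.(1955)]{Ayer}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman.
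An empirical distribution function for sampling with incomplete information.
\emph{Annals of Mathematical Statistics}, 26:641--647, 1955.

\bibitem[Beck and Refael(2021)]{BR}
A.~Beck and Y.~Refael.
Sparse regularization via bidualization.
\emph{Journal of Global Optimization}, published online 2021. doi:10.1007/s10898-021-01089-w.

\bibitem[Brucker(1984)]{Brucker}
P.~Brucker.
An $O(n)$ algorithm for quadratic knapsack problems.
\emph{Operations Research Letters}, 3:163--166, 1984.

\bibitem[Jacob et~al.(2009)]{JBV}
L.~Jacob, F.~Bach, and J.-P. Vert.
Clustered multi-task learning: a convex formulation.
In \emph{Advances in Neural Information Processing Systems 21}, 2009.

\bibitem[Liu et~al.(2026)]{LLS}
J.~Liu, A.~Lodi, and S.~Shafiee.
GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs.
arXiv:2603.01306, 2026.

\bibitem[McDonald et~al.(2015)]{MPS}
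A.~M. McDonald, M.~Pontil, and D.~Stamos.
New perspectives on $k$-support and cluster norms.
arXiv:1512.08204, 2015. An earlier version is arXiv:1403.1481.

\bibitem[Neyman and Pearson(1933)]{NP}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[Roth and Cui(2023)]{RC}
J.~Roth and Y.~Cui.
On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set.
arXiv:2310.07224, 2023.

\bibitem[Sander et~al.(2023)]{Sander}
M.~E. Sander, J.~Puigcerver, J.~Djolonga, G.~Peyr\'e, and M.~Blondel.
Fast, differentiable and sparse top-$k$: a convex analysis perspective.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2302.01425.

\bibitem[Weso{\l}owski et~al.(2024)]{WWW}
J.~Weso{\l}owski, R.~Wieczorkowski, and W.~W\'ojciak.
Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata.
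\emph{Survey Methodology}, 50(2), 2024. arXiv:2304.07034.

\end{thebibliography}

\end{document}
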